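# On the size of time-indexed formulations for the resource-constrained project scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The disaggregated pulse, step and on/off formulations of the resource-constrained project scheduling problem have equivalent linear programming relaxations. They use $O((n+|E|+|\mathcal R|)T)$ inequalities for $n$ activities, precedence set $E$, resource set $\mathcal R$ and horizon $T$. We ask whether another formulation, with arbitrary additional variables, can be as strong and much smaller. Suppose that time-dependent resource availabilities enter the formulation only through its right-hand side. We prove that matching the classical relaxation for all availabilities takes $\Omega(mT)$ inequalities, where $m$ is the number of distinct durations among the activities that use any one resource. This holds for every instance without individual time windows in which $T\ge 4h(p_{\max}+1)$, where $h$ is the number of activities in a longest chain and $p_{\max}$ is the largest duration. For these instances the classical formulations have optimal size, up to a constant factor, whenever $n+|E|+|\mathcal R|=O(m)$.

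The bound follows from a theorem on variable durations, for activities that can be placed independently and have arbitrary 0–1 costs on start times, durations and completion times. Up to a constant factor and an additive term $n$, a bounded integrality gap requires one inequality per activity, start time and duration, as in the multi-mode formulation. A polynomial saving per activity forces a polynomial gap.

## 1 Introduction

Time-indexed integer linear programming (ILP) formulations are a standard source of linear programming (LP) bounds for the resource-constrained project scheduling problem (RCPSP) [15, 6, 17]. They are large, and many attempts have been made to find stronger or smaller ones. Artigues [2] showed that several time-indexed proposals are either weaker than the classical disaggregated formulation or equivalent to it. Such comparisons treat one formulation at a time. In this paper we bound the size of all formulations that reach a given strength.

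An instance consists of activities $V=\{1,\dots,n\}$ with integer durations $p_i\ge1$, an acyclic set $E$ of precedence constraints, a set $\mathcal R$ of resources, and demands $r_{ik}\ge0$. We fix an integer horizon $T$ and write $H=\{0,\dots,T-1\}$. The availability $R_{kt}$ of resource $k$ may depend on the period $t$. This happens with calendars, and also with constant availabilities once the consumption of fixed activities has been subtracted. The project can be completed by time $T$ iff there are integers $S_i$ such that

$$0\le S_i\le T-p_i\qquad \forall i\in V \tag{1}$$

$$S_j-S_i\ge p_i\qquad \forall (i,j)\in E \tag{2}$$

$$u_{kt}(S):=\sum_{i\in V:\ S_i\le t<S_i+p_i} r_{ik}\ \le\ R_{kt}\qquad \forall k\in\mathcal R,\ \forall t\in H \tag{3}$$

We call an integer solution of (1, 2) a *schedule*, and $u(S)$ its *usage profile*. Let $p_{\max}$ be the largest duration and $h$ the largest number of activities on a path of $(V,E)$.

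The *size* of a linear system is its number of inequalities, including bounds on variables. Variables and equations are not counted, and coefficients are arbitrary reals. These conventions only make lower bounds stronger.

Two questions arise from [2]. First, non singular transformations preserve both the strength and the size of the classical formulation. Can some other reformulation preserve the strength and reduce the size? We show that the saving is at most a constant factor when the availabilities are right-hand sides, the durations on some resource are sufficiently varied, $|E|+|\mathcal R|=O(n)$, and the horizon is at least $4h(p_{\max}+1)$.

Second, [2] observes that a formulation of Klein [10] accepts durations as decision variables, at the price of a weaker relaxation. Must this price be paid? We show that, if start times, durations and completion times may carry arbitrary costs, it must be paid by every formulation much smaller than the one listing all pairs of a start time and a duration.

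Section 2 recalls known results. Section 3 proves the lower bound for variable durations, and Section 4 derives from it the bound for fixed durations. Section 5 gives a small formulation that recovers the classical strength as soon as the durations have been chosen. Section 6 concludes.

## 2 Known results on the strength and size of time-indexed formulations

Let $\xi_{it}=1$ iff activity $i$ starts at or before $t$. In these step variables, the LP relaxation of the disaggregated formulation reads

$$(DDT)\qquad \xi_{jt}\le\xi_{i,t-p_i}\qquad\forall (i,j)\in E,\ \forall t\in H \tag{4}$$

$$\xi_{i,t-1}\le\xi_{it}\qquad\forall i\in V,\ \forall t\in H \tag{5}$$

$$\xi_{it}=0\ \ (t<0),\qquad \xi_{it}=1\ \ (t\ge T-p_i)\qquad\forall i\in V \tag{6}$$

$$\sum_{i\in V}r_{ik}(\xi_{it}-\xi_{i,t-p_i})\le R_{kt}\qquad\forall k\in\mathcal R,\ \forall t\in H \tag{7}$$

Its size is $(n+|E|+|\mathcal R|)T$. The pulse version [6] and the on/off version [2] are images of it under non singular transformations, so we use the name (DDT) for all three. The polytope (4–6) is the convex hull of the step vectors of the schedules [18, 17]; see also [14]. Hence (DDT) is feasible iff $R$ belongs to the polyhedron

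$$\mathcal P=\operatorname{conv}\{u(S): S\text{ a schedule}\}+\mathbb R_+^{\mathcal R\times H}. \tag{8}$$

We call *right-hand-side relaxation* any system $F$ of linear equations and inequalities, in arbitrary variables, with the following two properties.

- The availabilities $R$ appear only in the right-hand side, which is an affine function of $R$. Otherwise $F$ may depend on the instance in any way.
- $F$ is feasible whenever (1–3) has an integer solution.

The LP relaxations of all the formulations compared in [2] are of this kind. Let $\mathcal P(F)$ be the set of real vectors $R$ for which $F$ is feasible. It is a polyhedron and contains every $R\ge u(S)$, so

$$\mathcal P\subseteq\mathcal P(F). \tag{9}$$

By this standard convexity argument, no right-hand-side relaxation can refute a horizon that (DDT) does not refute. We say that $F$ is *as strong as* (DDT) if $\mathcal P(F)=\mathcal P$. What remains to be determined is how small such an $F$ can be.

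When durations are variable, Klein's formulation [10] needs $O(T)$ inequalities per activity, whereas the multi-mode formulation of Talbot [19] has a variable for each start time and each duration. Event-based formulations [11, 20] have a size independent of $T$, and their relaxations are known to be weak.

Lower bounds valid for all linear formulations go back to Yannakakis [22]. Tiwary, Verdugo and Wiese [21] obtained superpolynomial bounds for assignment polytopes of makespan scheduling. Our polyhedra do have descriptions of size polynomial in $n$ and $T$, and the issue is the exact order of growth. In this respect the closest work is that of Kwan, Sauermann and Zhao [12], who constructed low-dimensional polytopes needing almost as many inequalities as they have vertices. For the time-indexed polyhedra considered here, we know of no published bound beyond the one given by their dimension.

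Our proof uses the factorization of slacks of [22], in the approximate form of [4]. It tests the factorization against a signed weight function, as in [16]. The idea that such a function can deceive all sufficiently spread-out slack functions comes from Chan, Lee, Raghavendra and Steurer [5]. Pulling back a sum-free subset of a torus by a random dilation is an idea of Erdős [8]. What we add is a weight function whose failure probability is proportional to the collision probability of the slack function. This is what makes the bounds tight up to a constant factor.

## 3 Formulations with variable durations

Let each activity $i$ have a nonempty finite set $\Gamma_i\subset\mathbb Z^2$ of admissible pairs $(s,p)$ of a start time and a duration. We make no assumption on these sets, so they can describe any time windows, calendars and lists of modes. We use pulse variables $x_{it}$, $z_{ip}$ and $y_{it}$, equal to 1 iff $i$ starts at $t$, has duration $p$, and completes at $t$, respectively. Their indices range over finite sets containing all admissible values. The step variables of [10] are non singular transformations of $x$ and $y$. We write $\chi(s,p)$ for the 0–1 vector $(x_i,z_i,y_i)$ of the pair $(s,p)$.

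A *relaxation* is a linear system, in $(x,z,y)$ and any further variables, that has a solution with $(x_i,z_i,y_i)=\chi(\omega_i)$ for all $i$, for each $\omega\in\Gamma_1\times\dots\times\Gamma_n$. The multi-mode relaxation is

$$(MDT)\qquad (x_i,z_i,y_i)=\sum_{(s,p)\in\Gamma_i}w_{isp}\,\chi(s,p)\qquad\forall i\in V \tag{10}$$

$$\sum_{(s,p)\in\Gamma_i}w_{isp}=1,\qquad w_{i}\ge0\qquad\forall i\in V \tag{11}$$

It describes the convex hull exactly and has size $\sum_i|\Gamma_i|$.

A *covering cost* for activity $i$ is an objective

$$\sum_t c_1(t)x_{it}+\sum_p c_2(p)z_{ip}+\sum_t c_3(t)y_{it}, \tag{12}$$

where $c_1,c_2,c_3:\mathbb Z\to\{0,1\}$ satisfy $c_1(s)+c_2(p)+c_3(s+p)\ge1$ for all integers $s$ and $p$. Every integer solution then costs at least 1, and so does every solution of (MDT).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\rho\ge2$. If a relaxation of size $N$ has minimum value at least $1/\rho$ for every covering cost of every activity, then*

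$$N+n\ \ge\ \rho^{-C}\sum_{i\in V}|\Gamma_i|.$$

Thus (MDT) is optimal, up to a constant factor and the additive term $n$, even among relaxations that only have a bounded integrality gap. If $|\Gamma_i|\ge g$ for all $i$ and $N\le ng^{1-\delta}$ for a fixed $\delta\in(0,1]$, the gap is at least $g^{\Omega(\delta)}$. The theorem also applies in the presence of precedence and resource constraints, for any sets $\Gamma_i$ whose product consists of feasible solutions.

The sum over the activities needs an argument, since the minimum size of a formulation is not additive under products in general [13]. For one activity, minimizing a linear objective is a form of the $(\min,+)$-convolution problem [7]. Theorem 1 concerns formulations rather than algorithms, and relies on no complexity hypothesis.

We need three lemmas. Let $\mathbb T=\mathbb R/\mathbb Z$ carry the uniform probability measure, let $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $d=22$. Throughout, $1/\varepsilon$ is an integer and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.

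**Lemma 1.** *There are a closed set $A\subset\mathbb T^d$, a point $b\in\mathbb T^d$, and a nonnegative trigonometric polynomial $\alpha(X)=\sum_{\zeta\in\mathcal F}\hat\alpha(\zeta)\,\mathrm e(\zeta\cdot X)$, with $\mathcal F\subset\mathbb Z^d$, $|\mathcal F|\le\varepsilon^{-45}$, $\hat\alpha(0)=1$ and $|\hat\alpha(\zeta)|\le1$, such that*

*(a) $b\notin A+A+A$;*

*(b) the integral of $\alpha$ over $\mathbb T^d\setminus A$ is at most $\varepsilon$;*

*(c) on every line through the origin, the sum of $|\hat\alpha(\zeta)|$ over the nonzero $\zeta\in\mathcal F$ is at most $\varepsilon$.*

*Proof.* Let $J=d\varepsilon^{-2}$ and $\mathcal F=\{\zeta\in\mathbb Z^d:\|\zeta\|_\infty<J\}$. Then $|\mathcal F|\le44^{22}\varepsilon^{-44}\le\varepsilon^{-45}$. The Fejér kernel

$$\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)\mathrm e(jx)=\frac1J\Big(\frac{\sin\pi Jx}{\sin\pi x}\Big)^2$$

is nonnegative, has integral 1, and is at most $1/(4Jx^2)$ for $0<|x|\le1/2$. Its integral outside $[-\varepsilon,\varepsilon]$ is therefore at most $1/(2J\varepsilon)\le\varepsilon/d$. Let $\kappa(X)$ be the product of this kernel over the $d$ coordinates of $X$. Its Fourier coefficients lie in $[0,1]$ and vanish outside $\mathcal F$. Its integral outside $[-\varepsilon,\varepsilon]^d$ is at most $\varepsilon$.

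Draw $L=\varepsilon^{-7}$ independent uniform points $a_1,\dots,a_L\in\mathbb T^d$. For $\zeta\ne0$, Hoeffding's inequality [9], applied to real and imaginary parts, gives

$$\Pr\Big[\Big|\frac1L\sum_{l=1}^L\mathrm e(-\zeta\cdot a_l)\Big|>\frac{\varepsilon}{2J}\Big]\le4\exp\Big(-\frac{L\varepsilon^2}{16J^2}\Big)=4\exp\Big(-\frac1{7744\,\varepsilon}\Big).$$

The right-hand side is less than $1/|\mathcal F|$. So we can fix the points in such a way that none of these events occurs for $\zeta\in\mathcal F\setminus\{0\}$. Set

$$\alpha(X)=\frac1L\sum_{l=1}^L\kappa(X-a_l),\qquad A=\bigcup_{l=1}^L\big(a_l+[-\varepsilon,\varepsilon]^d\big).$$

Property (b) follows from the bound on $\kappa$. We have $|\hat\alpha(\zeta)|\le\varepsilon/(2J)$ for $\zeta\neq0$, and a line contains fewer than $2J$ points of $\mathcal F$, which gives (c). Finally, $A+A+A$ has measure at most $L^3(6\varepsilon)^{22}=6^{22}\varepsilon<1$, so a point $b$ as in (a) exists. $\square$

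We fix $A$, $b$ and $\alpha$. The next lemma says that $\alpha$ has nearly its mean value on a random dilation of any spread-out set of integers. It is essential that the failure probability be quadratic in $\tau$.

**Lemma 2.** *Let $\nu:\mathbb Z\to[0,\tau]$ have finite support and total mass $|\nu|\le1$. Let $\lambda$ be uniform in $\mathbb T^d$. With probability at least $1-\varepsilon^{-274}\tau^2$,*

$$\sum_t\nu(t)\,\alpha(t\lambda+\theta)\ge|\nu|-2\varepsilon\qquad\forall\theta\in\mathbb T^d.$$

*Proof.* Write $\hat\nu(x)=\sum_t\nu(t)\mathrm e(tx)$, so that $|\hat\nu|\le1$ and

$$\sum_t\nu(t)\,\alpha(t\lambda+\theta)=|\nu|+\sum_{\zeta\in\mathcal F\setminus\{0\}}\hat\alpha(\zeta)\,\mathrm e(\zeta\cdot\theta)\,\hat\nu(\zeta\cdot\lambda). \tag{13}$$

By Parseval's identity, $\int|\hat\nu|^2=\sum_t\nu(t)^2\le\tau$. Hence the set of $x\in\mathbb T$ with $|\hat\nu(x)|>\varepsilon^{46}$ has measure at most $\tau\varepsilon^{-92}$. Call $\zeta\in\mathcal F\setminus\{0\}$ *large* if $\zeta\cdot\lambda$ lies in this set.

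If $\zeta$ and $\zeta'$ are linearly independent, then $(\zeta\cdot\lambda,\zeta'\cdot\lambda)$ is uniform in $\mathbb T^2$, because every nontrivial character of this pair has mean zero. Both are then large with probability at most $\tau^2\varepsilon^{-184}$. There are at most $\varepsilon^{-90}$ pairs. So, except with probability $\varepsilon^{-274}\tau^2$, all large vectors lie on one line through the origin. In that case they contribute at most $\varepsilon$ in absolute value to the last sum in (13), by Lemma 1(c). The other vectors contribute at most $|\mathcal F|\varepsilon^{46}\le\varepsilon$. $\square$

We now define a random covering cost and a random weight function. Draw $\lambda,\theta_1,\theta_2$ independently and uniformly in $\mathbb T^d$, and let $\theta_3=b-\theta_1-\theta_2$. For $\omega=(s,p)\in\mathbb Z^2$ put

$$t_1(\omega)=s,\quad t_2(\omega)=p,\quad t_3(\omega)=-s-p,\qquad X_j(\omega)=t_j(\omega)\lambda+\theta_j,$$

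$$f(\omega)=\sum_{j=1}^3\mathbf 1[X_j(\omega)\notin A],\qquad D(\omega)=\sum_{j=1}^3\alpha(X_j(\omega))-2+9\varepsilon. \tag{14}$$

Since $X_1+X_2+X_3=b$, Lemma 1(a) gives $1\le f\le3$. The three terms of $f$ depend only on $s$, $p$ and $s+p$, respectively. So $f(\omega)$ is the value of a covering cost at $\chi(\omega)$. We also have $-2\le D\le M$, where $M=3\varepsilon^{-45}$.

**Lemma 3.** *Let $K=\varepsilon^{-277}$.*

*(a) For every $\omega\in\mathbb Z^2$, $\mathbb E\,D(\omega)=1+9\varepsilon$ and $\mathbb E[D(\omega)f(\omega)]\le30\varepsilon$.*

*(b) For every finitely supported probability distribution $q$ on $\mathbb Z^2$,*

$$\Pr\Big[\sum_\omega q(\omega)D(\omega)<\varepsilon\Big]\le K\sum_\omega q(\omega)^2.$$

*Proof.* (a) For fixed $\omega$, the points $X_1,X_2,X_3$ are uniform and pairwise independent. This gives the value of $\mathbb E\,D$. Let $a$ be the measure of $\mathbb T^d\setminus A$. By Lemma 1(b), for each $j$,

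$$\mathbb E\big[D\cdot\mathbf 1[X_j\notin A]\big]\le\varepsilon+2a-(2-9\varepsilon)a\le10\varepsilon.$$

(b) Let $\sigma=\sum_\omega q(\omega)^2$ and $\tau=\sqrt{3\sigma}/\varepsilon$. Call an integer *heavy for $j$* if $t_j$ takes this value with $q$-probability more than $\tau$. There are at most $1/\tau$ such integers for each $j$. Any two of $t_1(\omega),t_2(\omega),t_3(\omega)$ determine $\omega$, so at most $3/\tau^2$ pairs $\omega$ have two or more heavy coordinates. By the Cauchy–Schwarz inequality, their total probability is at most $\sqrt{3\sigma}/\tau=\varepsilon$.

Let $\nu_j$ be the distribution of $t_j$ under $q$, with the heavy values given mass zero. Then $\nu_j\le\tau$, and the previous paragraph shows that $|\nu_1|+|\nu_2|+|\nu_3|\ge2(1-\varepsilon)$. The conclusion of Lemma 2 holds for all three $\nu_j$, except with probability $3\varepsilon^{-274}\tau^2=9\varepsilon^{-276}\sigma\le K\sigma$. When it holds, the nonnegativity of $\alpha$ gives

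$$\sum_\omega q(\omega)D(\omega)\ge\sum_{j=1}^3\sum_t\nu_j(t)\alpha(t\lambda+\theta_j)-2+9\varepsilon\ge(2-2\varepsilon-6\varepsilon)-2+9\varepsilon=\varepsilon.\qquad\square$$

*Proof of Theorem 1.* Choose $1/\varepsilon=\lceil\max(1/\varepsilon_0,32\rho)\rceil$. For each $\omega\in\Omega=\Gamma_1\times\dots\times\Gamma_n$, fix a solution of the relaxation that represents $\omega$. Let $q_\ell(\omega)\ge0$ be the slack of the $\ell$-th inequality at this solution. Discard the functions $q_\ell$ that vanish identically, and scale the others to have maximum 1. These functions do not depend on the objective.

Give $\Omega$ the uniform distribution. Let $\bar q_\ell>0$ be the mean of $q_\ell$. Let $q_{i\ell}:\Gamma_i\to[0,1]$ be the average of $q_\ell$ over all coordinates other than $i$, and let $v_{i\ell}$ be the variance of $q_{i\ell}$. The functions $q_{i\ell}-\bar q_\ell$, $i\in V$, are the orthogonal projections of $q_\ell$ onto pairwise orthogonal subspaces of $L^2(\Omega)$. Bessel's inequality and $0\le q_\ell\le1$ give

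$$\sum_{i\in V}v_{i\ell}\le\text{mean of }q_\ell^2\le\bar q_\ell. \tag{15}$$

Fix an activity $i$, and write $\langle\cdot\rangle$ for the average over $\Gamma_i$. Give this activity the random covering cost (14). For every outcome, the minimum $\beta_0$ of the relaxation is at least $1/\rho\ge32\varepsilon$. By LP duality there are multipliers $\beta_\ell\ge0$, depending on the outcome, such that

$$f(\omega_i)=\beta_0+\sum_\ell\beta_\ell\,q_\ell(\omega)\qquad\forall\omega\in\Omega.$$

Evaluating at a point where $q_\ell=1$ shows that $\beta_\ell\le3$. Averaging over the other coordinates gives

$$f=\beta_0+\sum_\ell\beta_\ell\,q_{i\ell}\qquad\text{on }\Gamma_i. \tag{16}$$

Let $Z=\langle Df\rangle-32\varepsilon\langle D\rangle$. By Lemma 3(a), $\mathbb E Z\le-2\varepsilon$. Consider the events

$$\mathcal G=\{\langle D\rangle\ge\varepsilon\},\qquad\mathcal B_\ell=\mathcal G\cap\{\langle Dq_{i\ell}\rangle<0\}.$$

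Outside $\mathcal G$ we use the bound $Z\ge-3M$. On $\mathcal G$, identity (16) and $\langle Dq_{i\ell}\rangle\ge-2\bar q_\ell$ give

$$Z=(\beta_0-32\varepsilon)\langle D\rangle+\sum_\ell\beta_\ell\langle Dq_{i\ell}\rangle\ge-6\sum_\ell\bar q_\ell\,\mathbf 1[\mathcal B_\ell].$$

By Lemma 3(b) for the uniform distribution on $\Gamma_i$, the event $\mathcal G$ fails with probability at most $K/|\Gamma_i|$. Taking expectations, we obtain

$$2\varepsilon\le\frac{3MK}{|\Gamma_i|}+6\sum_\ell\bar q_\ell\Pr[\mathcal B_\ell]. \tag{17}$$

To bound $\Pr[\mathcal B_\ell]$ we distinguish two cases. If $v_{i\ell}\le(\varepsilon\bar q_\ell/M)^2$, then on $\mathcal G$ we have

$$\langle Dq_{i\ell}\rangle=\bar q_\ell\langle D\rangle+\langle D(q_{i\ell}-\bar q_\ell)\rangle\ge\varepsilon\bar q_\ell-M\sqrt{v_{i\ell}}\ge0,$$

so $\mathcal B_\ell$ is empty. Otherwise, Lemma 3(b) for the distribution $q_{i\ell}/(\bar q_\ell|\Gamma_i|)$ gives

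$$\Pr[\mathcal B_\ell]\le K\,\frac{\bar q_\ell^{\,2}+v_{i\ell}}{\bar q_\ell^{\,2}\,|\Gamma_i|}\le\frac{2KM^2}{\varepsilon^2}\cdot\frac{v_{i\ell}}{\bar q_\ell^{\,2}\,|\Gamma_i|}.$$

The last bound thus holds in both cases. Substituting it in (17) yields

$$|\Gamma_i|\le\frac{6KM^2}{\varepsilon^3}\Big(1+\sum_\ell\frac{v_{i\ell}}{\bar q_\ell}\Big)\le\varepsilon^{-371}\Big(1+\sum_\ell\frac{v_{i\ell}}{\bar q_\ell}\Big).$$

Summing over $i$ and using (15), we get $\sum_i|\Gamma_i|\le\varepsilon^{-371}(n+N)$. Since $\rho\ge2$, the quantity $1/\varepsilon$ is at most a fixed power of $\rho$. $\square$

If the relaxation is required to be exact, monotone costs are enough. Indeed, we may add the equations $\sum_t ty_{it}-\sum_t tx_{it}-\sum_p pz_{ip}=0$ without changing the size. Adding the left-hand side to (12) gives costs that are nonincreasing in the start time and in the duration, and nondecreasing in the completion time. So the bound of Theorem 1 with $\rho=2$ holds for every relaxation that is exact for all such earliness, crashing and tardiness costs.

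## 4 Formulations with fixed durations

We return to problem (1–3). The polyhedron $\mathcal P$ has dimension $|\mathcal R|T$, whatever the number of activities, and a right-hand-side relaxation need not contain any variable attached to an individual activity. One might therefore hope for a description much smaller than (DDT). The next theorem limits the saving, even when a small error on the availabilities is tolerated. We write $\mathbf 1$ for the all-ones vector.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider any instance of (1–3) with $T\ge4h(p_{\max}+1)$, and any resource $k$ used by some activity. Let $m$ be the number of distinct durations among the activities with $r_{ik}>0$, let $\underline r$ be the smallest of their demands $r_{ik}$, and let $\Delta=\underline r/(64T)$. If a right-hand-side relaxation $F$ satisfies*

$$R\in\mathcal P(F)\ \Longrightarrow\ R+\Delta\mathbf 1\in\mathcal P, \tag{18}$$

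*then its size is at least $cmT$. In particular this holds if $F$ is as strong as (DDT).*

*Proof.* We add equations to $F$ so as to obtain a relaxation for a single activity with variable duration. All activities but one will wait at the two ends of the horizon, and the usage profile there will reveal the duration of the missing one.

Write $r_i=r_{ik}$, let $I=\{i:r_i>0\}$, and let $\Pi=\{p_i:i\in I\}$. Put $B=h(p_{\max}+1)$. For $l=1,\dots,h$, define the *waiting dates*

$$a_l=(l-1)(p_{\max}+1),\qquad a'_l=T-B+a_l,$$

and let $W$ be the set of these $2h$ dates. The blocks $\{a,\dots,a+p_{\max}\}$, $a\in W$, are pairwise disjoint. They are also disjoint from the middle zone $H_0=\{B,\dots,T-B-1\}$.

For $U_0\subseteq\{B,\dots,T-B-1-p_{\max}\}$ let

$$\Gamma=\{(s,p):s\in U_0,\ p\in\Pi,\ s+p\notin U_0\}.$$

There are $T-2B-p_{\max}\ge T/4$ candidate dates for $U_0$. If each is chosen independently with probability $1/2$, the expected size of $\Gamma$ is at least $mT/16$. We fix $U_0$ with $|\Gamma|\ge mT/16$ and put $U=U_0\cup W$.

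Regard $R$ as a vector of variables of $F$. For $t=0,\dots,T$ let $\partial_tR=R_{kt}-R_{k,t-1}$, with $R_{k,-1}=R_{kT}=0$. Let $F'$ consist of $F$ and the equations

$$\sum_{t\in H}R_{kt}=\sum_{i\in I}r_ip_i,\qquad\sum_{t\in U}\partial_tR=\sum_{i\in I}r_i,\qquad\sum_{s\in U_0}\partial_sR=\underline r \tag{19}$$

$$\underline r\,x_s=\partial_sR\qquad\forall s\in U_0 \tag{20}$$

$$\underline r\,z_p=\sum_{i\in I:\,p_i=p}r_i+\sum_{a\in W}\partial_{a+p}R\qquad\forall p\in\Pi \tag{21}$$

$$\underline r\,y_t=-\partial_tR\qquad\forall t\in H_0\setminus U_0 \tag{22}$$

The system $F'$ has the same size $N$ as $F$. Let $\Phi(R)$ be the vector of right-hand sides of (20–22). Each $\partial_tR$ occurs at most once in $\Phi(R)$.

For a schedule $S$, an activity $i\in I$ contributes $r_i$ to $\partial_{S_i}u(S)$ and $-r_i$ to $\partial_{S_i+p_i}u(S)$. It also contributes $r_i$ to the first sum in (21). Therefore

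$$\Phi(u(S))=\sum_{i\in I}r_i\,\psi(S_i,p_i), \tag{23}$$

where the vector $\psi(s,p)$ depends only on $(s,p)$ and satisfies $\|\psi(s,p)\|_1\le3$. Call $(s,p)$, with $p\in\Pi$, *regular* if $s\in U$ and $s+p\notin U$. A regular pair is of one of two kinds. Either $s\in W$, and then the two contributions to (21) cancel and $\psi(s,p)=0$. Or $(s,p)\in\Gamma$, and then $\psi(s,p)=\chi(s,p)$. Conversely, all pairs of these two kinds are regular.

We first show that $F'$ is a relaxation for $\Gamma$. Let $l(j)\le h$ be the largest number of activities on a path ending at $j$. Starting every activity $j$ at $a_{l(j)}$ gives a schedule $S^0$ with $\Phi(u(S^0))=0$. Now let $(s,p)\in\Gamma$, and choose $i\in I$ with $p_i=p$. Start $i$ at $s$, every direct or indirect predecessor $j$ of $i$ at $a_{l(j)}$, and every other activity $j$ at $a'_{l(j)}$. Since $l$ increases along the arcs of $E$ and $s+p<T-B$, this is a schedule $S^1$, and $\Phi(u(S^1))=r_i\chi(s,p)$. The vector

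$$R=\frac{\underline r}{r_i}\,u(S^1)+\Big(1-\frac{\underline r}{r_i}\Big)u(S^0)$$

belongs to $\mathcal P(F)$ by (9). It satisfies (19), because all activities of $I$ have regular pairs in both schedules. It gives $(x,z,y)=\chi(s,p)$, as required.

We next show that every solution of $F'$ has value at least $1/2$ for every covering cost. By (18) and (8), there is a convex combination $\bar u$ of usage profiles with $R\ge\bar u-\Delta\mathbf 1$. By the first equation in (19), $R$ and $\bar u$ have the same total on resource $k$. Hence $\sum_t|R_{kt}-\bar u_{kt}|\le2T\Delta$, and

$$\sum_{t=0}^T|\partial_tR-\partial_t\bar u|\le4T\Delta=\underline r/16. \tag{24}$$

For $i\in I$, let $\pi_{is}$ be $r_i$ times the total weight of the schedules with $S_i=s$ in the combination $\bar u$. Then

$$\sum_{t\in U}\partial_t\bar u=\sum_{i,s}\pi_{is}\big(\mathbf 1[s\in U]-\mathbf 1[s+p_i\in U]\big).$$

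The bracket equals 1 for regular pairs and is at most 0 for the others. Since $\sum_{i,s}\pi_{is}=\sum_{i\in I}r_i$, the second equation in (19) and inequality (24) show that the pairs that are not regular have total weight at most $\underline r/16$. From (23) and (24) we obtain

$$\underline r\,(x,z,y)=\sum_{i,s:\ (s,p_i)\in\Gamma}\pi_{is}\,\chi(s,p_i)+\eta,\qquad\|\eta\|_1\le\frac{\underline r}{16}+\frac{3\underline r}{16}=\frac{\underline r}4.$$

By (19) and (20), $\sum_sx_s=1$. So the weights in the last sum add up to at least $3\underline r/4$. A covering cost has coefficients in $\{0,1\}$ and value at least 1 on each $\chi(s,p_i)$. Its value at $(x,z,y)$ is therefore at least $3/4-1/4=1/2$.

Theorem 1, with one activity and $\rho=2$, gives $N+1\ge2^{-C}mT/16$. Moreover $N\ge1$. Otherwise $\mathcal P(F)$ would be an affine subspace containing $\mathcal P$, hence the whole space, which contradicts (18). The theorem follows with $c=2^{-C-5}$. $\square$

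In other words, for every right-hand-side relaxation of size less than $cmT$, there are availabilities for which (DDT) proves that the project cannot end by $T$ and that relaxation does not. We add three remarks, all under the assumptions of Theorem 2.

First, if $n+|E|+|\mathcal R|=O(m)$, then the pulse, step and on/off formulations have the least possible size for their strength, up to a constant factor. This covers every instance with a sparse precedence graph and $O(n)$ resources in which a constant fraction of the activities share a resource and have distinct durations.

Second, $m$ cannot be replaced by $n$. Take one resource and $E=\emptyset$. Merging the activities of equal duration and adding their demands does not change $\mathcal P$, since $aY+a'Y=(a+a')Y$ for convex $Y$ and $a,a'\ge0$. After activities with zero demand are removed, (DDT) for the merged instance has size $(m+1)T$. For these instances the minimum size is thus $\Theta(mT)$.

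Third, fractional availabilities are not essential. Suppose that all demands are integers and that $\underline r\ge64T$, which a change of resource unit achieves. It is then enough that $F$ be valid, and as strong as (DDT), for integer $R$. Indeed, (9) still follows by convexity, so the recession cone of $\mathcal P(F)$ contains the nonnegative orthant. If $R\in\mathcal P(F)$, then $\lceil R\rceil\in\mathcal P(F)$ and hence $\lceil R\rceil\in\mathcal P$. This gives (18), because $\Delta\ge1$.

## 5 A small formulation with variable durations

Theorem 1 concerns the LP bound while the durations are still undecided. Klein's formulation can remain weaker than (DDT) after they have been fixed [2]. This second weakness can be removed at the cost of a logarithmic factor, by modelling the classical logarithmic shifter of circuit design as a flow.

Let the durations of activity $i$ range over a subset of $\{1,\dots,P\}$, with $P\le T$, and let the demands be independent of the duration. Put $Q=\lfloor\log_2P\rfloor+1$, and let $b_j(p)$ be the $j$-th binary digit of $p$. Consider a network with nodes $(j,t)$, for $0\le j\le Q$ and $0\le t\le T$. For $j<Q$, node $(j,t)$ has an arc to $(j+1,t)$ and, if $t+2^j\le T$, a *shifting* arc to $(j+1,t+2^j)$.

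For each activity $i$ we require a nonnegative flow of total value 1 in a copy of this network, with supply $x_{it}$ at $(0,t)$ and demand $y_{it}$ at $(Q,t)$. Let $\varphi_{ij}$ be its total on the shifting arcs that leave layer $j$. The remaining constraints are

$$\varphi_{ij}=\sum_pb_j(p)z_{ip}\quad(0\le j<Q),\qquad\sum_pz_{ip}=1,\qquad z_i\ge0\qquad\forall i\in V \tag{25}$$

$$\sum_{\tau\le t}x_{j\tau}\le\sum_{\tau\le t}y_{i\tau}\qquad\forall(i,j)\in E,\ \forall t\in H \tag{26}$$

$$\sum_{i\in V}r_{ik}\sum_{\tau\le t}(x_{i\tau}-y_{i\tau})\le R_{kt}\qquad\forall k\in\mathcal R,\ \forall t\in H \tag{27}$$

**Proposition 1.** *This system has size $O((n\log(2P)+|E|+|\mathcal R|)T)$. For every integer value of $z$ that satisfies (25), its projection onto $x$ is the pulse version of (DDT) for the durations selected by $z$.*

*Proof.* Each network has $O(QT)$ arcs, which gives the size. Let $z_{ip}=1$. Exactly one unit of flow leaves each layer. By (25), all of it uses shifting arcs if $b_j(p)=1$, and none of it does otherwise. So a flow exists iff $x_i$ is a probability vector supported on $\{0,\dots,T-p\}$ and $y_i$ is $x_i$ shifted by $p$. With $\xi_{it}=\sum_{\tau\le t}x_{i\tau}$, these conditions are (5, 6), and constraints (26, 27) become (4) and (7). $\square$

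## 6 Concluding remarks

Among formulations in which the availabilities are right-hand sides, none is stronger than (DDT). We have shown that, when $T\ge4h(p_{\max}+1)$, none of equal strength has fewer than $cmT$ inequalities. For variable durations with arbitrary costs, a small formulation can recover the strength of (DDT) after branching on the durations, but it cannot have a bounded integrality gap before branching.

These results are asymptotic. Our constants are far too large to say anything about benchmark instances, and we have not tried to improve them. Theorem 2 does not cover tight horizons or individual time windows. Nor does it cover inequalities whose coefficients depend on the availabilities, such as cover cuts. For dense precedence graphs it leaves a gap between $mT$ and $|E|T$, which appears related to the size of formulations for stable sets in bipartite graphs [1].

A formulation that improves on (DDT) by more than a constant factor in size, or at all in strength, must leave the setting of Theorem 2 or apply to instances with $m$ much smaller than $n+|E|+|\mathcal R|$. Within that setting, no change of variables and no choice of additional variables can achieve it.
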